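\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Why Not Publish the Keys?\\Matching the Best Reviewer with Half an Audit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A team holds the answers of $K$ review procedures on $N$ items and can pay for verified answer keys. Naming the best procedure with certainty can take almost every key, even when $K=2$. We ask how many keys are needed to \emph{match} that procedure: to release a batch with at least as many correct answers, for every value of the unbought keys. The answer is one half. A deterministic policy that publishes the keys it buys, and chooses the other answers item by item, needs at most $N/2+O(K\log N)$ keys on every menu of categorical answers. It assumes nothing about how the keys arise, and with unequal prices it spends half the total price plus the price of $O(K\log N)$ keys. Some menus require $\lfloor(N+K-1)/2\rfloor$ keys even in hindsight. Under this release rule the known factor of two between searching and proving also disappears: for each menu and tolerance, a one-pass randomized policy comes within $8K\sqrt N$ keys, in expectation, of the worst-case hindsight minimum, which we determine to within $K$. Two natural restrictions are costly. Following a single procedure on all unverified items raises the fraction to two thirds. Ordering all keys in advance can require $N/2+\Omega(\sqrt N/\log^2N)$ of them on menus where adaptive purchases need $N/2+O(\log^2N)$.
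\end{abstract}

\section{Introduction}
Two reviewers give opposite answers on each of 100 yes-or-no reports. A group wants to be certain that what it publishes is at least as accurate as the better reviewer. How many reports must it recompute? If it publishes one reviewer's answers throughout, it needs 50 keys in that reviewer's favour. Bui and Mai \cite[Proposition~3]{source} show that when the reviewers are evenly matched, finding those 50 can take more than 98 purchases in expectation. The group then publishes about 50 answers that it has just paid to learn are wrong.

Suppose it buys any 50 keys instead, and finds that 30 favour the first reviewer and 20 the second. Publishing these keys puts it 20 correct answers ahead of the first reviewer and 30 ahead of the second. On the other 50 reports, let it follow the first reviewer 30 times and the second 20 times. It departs from the first reviewer on 20 unverified reports and from the second on 30, so neither can overtake it. Any other split of the keys works in the same way. The group has matched the better reviewer without learning which one that is.

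Does half remain enough when there are many reviewers? Each unverified answer must now be defended against all of them at once. A purchased key gives a lead only over the reviewers who missed it, and the auditor cannot choose who they will be. Existing work on fixed-batch certificates asks for the identity of a good candidate \cite{source,kuboyama,sui}. To our knowledge, the cost of matching that candidate for every completion has not been studied.

Our main result is that $N/2+O(K\log N)$ keys always suffice for $N$ items and $K$ procedures (Theorem~\ref{th:half}). The coefficient $1/2$ is optimal, and the additive term is optimal up to the logarithm (Proposition~\ref{prop:lower}). The policy keeps a log-concave distribution over weightings of the procedures. An integration by parts shows that some key is always almost certain to settle twice its own price in items. We then compare search with hindsight on each menu separately, and show that their worst-case costs differ by at most $8K\sqrt N$ at every tolerance (Theorem~\ref{th:menu}). Finally, we show what is lost by following one procedure on the unverified items (Proposition~\ref{prop:single}) or by fixing the purchases in advance (Theorem~\ref{th:fixed}).

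\section{Setting and terminology}\label{sec:setting}
We use the key-only model of \cite{source} and change the output of the audit. Items are $t=1,\ldots,N$ and procedures are $j=0,\ldots,K-1$, with $K\ge2$. Every answer $x_{tj}$ is visible and lies in a finite set $\mathcal Y_t$. The hidden key $y_t\in\mathcal Y_t$ has price $c_t\in(0,1]$. We write $c(S)$ for the price of a set of keys and $C$ for the price of all of them. Whenever we count keys, all prices are one. Scores are exact match. A malformed answer may be replaced by any valid one, since this only strengthens the benchmark. Table~\ref{tab:terms} defines the remaining terms.

\begin{table}[htbp]
\centering\small
\caption{Terms for an audit that releases answers.}\label{tab:terms}
\begin{tabular}{p{30mm}p{112mm}}\toprule
Term & Meaning\\\midrule
$S$ and $R$ & The items whose keys have been bought, and the others.\\
Completion & Any choice of keys on $R$.\\
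Release & One answer $z_t\in\mathcal Y_t$ per item, with $z_t=y_t$ on $S$.\\
Certificate & A set $S$ with a release that, under every completion, has at most $h$ fewer correct answers than any procedure. The tolerance $h\ge0$ is an integer.\\
Valid policy & A purchase rule that ends with a certificate for every key vector and every random seed.\\
$k^*(y)$ & The fewest keys in a certificate when the key vector is $y$.\\\bottomrule
\end{tabular}
\end{table}

For an answer $a\in\mathcal Y_t$, let $v_t(a)\in\{0,1\}^K$ mark the procedures that disagree with it, so that $v_t(a)_j=\one\{x_{tj}\ne a\}$. Vector inequalities are coordinatewise, and $\one$ alone is the all-ones vector.

\begin{proposition}[Exact test]\label{prop:test}
A set $S$ and a release $z$ form a certificate if and only if
\begin{equation}\label{eq:test}
 \sum_{t\in R}v_t(z_t)\le h\one+\sum_{t\in S}v_t(y_t).
\end{equation}
\end{proposition}
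\begin{proof}
On $S$, the release leads procedure $j$ by $\sum_{t\in S}v_t(y_t)_j$. On $R$, procedure $j$ gains at most one answer wherever it differs from the release. The completion $y_t=x_{tj}$ gives it all of these gains.
\end{proof}

Give the procedures weights $\lambda\in\R_+^K$. The \emph{dissent} on item $t$ is the weight outside the most popular answer:
\[
 \varphi_t(\lambda)=\min_{a\in\mathcal Y_t}\lambda\cdot v_t(a).
\]
This function is nonnegative, concave, nondecreasing and positively homogeneous. In the $\lambda$-weighted sum of the inequalities \eqref{eq:test}, buying key $t$ earns at least $\varphi_t(\lambda)$, and releasing the most popular answer unverified costs exactly $\varphi_t(\lambda)$. That symmetry is the source of the one half. The difficulty is to exploit it for all $\lambda$ together.

\paragraph{A worked example.}
Suppose items $t$ and $t'$ partition the procedures into the same groups of equal answers. Buy key $t$. If some procedure $j$ is right there, release $x_{t'j}$ on $t'$; otherwise release anything. In both cases $v_{t'}(z_{t'})\le v_t(y_t)$, so one key settles two items. Four procedures have 14 non-unanimous partitions, and the MMLU menus of \cite{source} have at most 349 non-unanimous audit items. Pairing these items and buying the leftovers gives an $h=0$ certificate with at most $\lfloor(349+14)/2\rfloor=181$ keys, whatever their values. For comparison, that paper reports a mean of 235.2 keys to name an exact winner. Pairing stops helping as the menu grows, because even binary answers allow $2^{K-1}$ different partitions.

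\section{Certificates from half of the keys}\label{sec:half}
When no two items look alike, the lead earned on purchased items has to be pooled and spent on other items. We measure that lead by a linear program, and choose each key so that the program's value keeps pace with the money spent. This section takes $h=0$, which covers every tolerance.

\begin{theorem}[Half of the price suffices]\label{th:half}
For every menu and all prices in $(0,1]$, there is a valid deterministic policy that, on every key vector, spends at most
\[
 \frac C2+4K\ln(2N+1)+K+5 .
\]
A randomized implementation is always valid, meets this bound with probability at least $1-\delta$, and runs in time polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

\subsection{Finishing from the current lead}
After buying $S$, put $s=\frac12\one+\sum_{t\in S}v_t(y_t)$. The extra half will make an integral converge, and it is harmless because both sides of \eqref{eq:test} are integers. Let $M(S)$ be the largest price that this lead can save, allowing fractions of items:
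\[
 M(S)=\max\Big\{\sum_{t\in R}\sum_a c_t\xi_{ta}:\ \xi\ge0,\quad \sum_a\xi_{ta}\le1\ \ (t\in R),\quad \sum_{t\in R}\sum_a\xi_{ta}v_t(a)\le s\Big\}.
\]
Linear programming duality, applied to the last $K$ constraints, gives
\begin{equation}\label{eq:dual}
 M(S)=\min_{\lambda\ge0}f_S(\lambda),\qquad
 f_S(\lambda)=\lambda\cdot s+\sum_{t\in R}g_t(\lambda),\qquad
 g_t(\lambda)=[c_t-\varphi_t(\lambda)]_+ .
\end{equation}
Each $g_t$ is convex, piecewise linear and nonincreasing, with values in $[0,1]$.

\begin{lemma}[Finishing]\label{lem:finish}
From any $S$, one can reach a certificate in polynomial time whose total price, including $c(S)$, is at most $C-M(S)+K$.
\end{lemma}
\begin{proof}
The feasible region is a product of simplices, one per item, cut by $K$ halfspaces. An optimal vertex lies in a face of that product of dimension at most $K$, so at most $K$ items have a fractional coordinate. Release $a$ on every item with $\xi_{ta}=1$, and buy all other keys. The unbought items have price at least $M(S)-K$. Their vectors $v_t(a)$ sum to an integer vector that is at most $s$, hence at most $\sum_{t\in S}v_t(y_t)$. The further purchases only increase the right side of \eqref{eq:test}.
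\end{proof}

It is therefore enough to keep $M(S)$ close to $c(S)$ until both reach about $C/2$.

\subsection{Choosing the next key}
Buying key $t$ changes the dual function by
\begin{equation}\label{eq:change}
 f_{S\cup\{t\}}(\lambda)-f_S(\lambda)=\lambda\cdot v_t(y_t)-g_t(\lambda)\ge\varphi_t(\lambda)-g_t(\lambda)\ge c_t-2g_t(\lambda).
\end{equation}
Where $g_t$ vanishes, the function rises by at least the price paid, whatever the key. Making $g_t$ vanish at the current minimizer is not enough, because the minimizer can move. We average over nearly minimizing weights instead. Since $f_S(\lambda)\ge\|\lambda\|_1/2$, we may define
\[
 Z(S)=\int_{\R_+^K}e^{-f_S(\lambda)}\,d\lambda,\qquad \rho_S(\lambda)=e^{-f_S(\lambda)}/Z(S),
\]
and write $\E_S$ for expectation under $\rho_S$. This distribution is a planning device and makes no assumption about the keys.

\begin{lemma}[A safe purchase exists]\label{lem:safe}
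If $m=c(R)-M(S)$ is positive, some $t\in R$ has $\E_S\,g_t\le Kc_t/m$.
\end{lemma}
\begin{proof}
Write $f=f_S$ and fix $\mu\in\R_+^K$. Integration by parts in coordinate $j$ gives
\[
 \int_0^\infty(\lambda_j-\mu_j)\,\partial_jf\,e^{-f}\,d\lambda_j
 =\int_0^\infty e^{-f}\,d\lambda_j-\mu_j\,e^{-f}\big|_{\lambda_j=0}.
\]
Integrating over the other coordinates and summing over $j$, we obtain
\begin{equation}\label{eq:parts}
 \E_S\big[\nabla f(\lambda)\cdot(\lambda-\mu)\big]\le K,\qquad\text{with equality when }\mu=0.
\end{equation}
We use this three times. Let $b_t$ be the probability under $\rho_S$ that $g_t(\lambda)=0$. Almost every $\lambda$ is an interior point at which all the $g_t$ are differentiable. At such a point, $g_t(\lambda)=0$ implies $\nabla g_t(\lambda)=0$, because $g_t\ge0$.

First take $\mu$ to minimize $f$. Convexity gives $f(\lambda)-M(S)\le\nabla f(\lambda)\cdot(\lambda-\mu)$, so $\E_Sf\le M(S)+K$.

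Next take $\mu=0$. Where $g_t>0$, homogeneity of $\varphi_t$ gives $\lambda\cdot\nabla g_t=-\varphi_t=g_t-c_t$. Hence $\lambda\cdot\nabla f=f-\sum_{t\in R}c_t\one\{g_t>0\}$ almost everywhere. Taking expectations yields $\sum_{t\in R}c_t(1-b_t)=\E_Sf-K\le M(S)$, that is,
\begin{equation}\label{eq:mass}
 \sum_{t\in R}b_tc_t\ge m .
\end{equation}

Finally draw $\mu$ from $\rho_S$, independently of $\lambda$. The linear part of $f$ cancels in
\[
 f(\mu)-f(\lambda)+\nabla f(\lambda)\cdot(\lambda-\mu)
 =\sum_{t\in R}\big[g_t(\mu)-g_t(\lambda)+\nabla g_t(\lambda)\cdot(\lambda-\mu)\big].
\]
Every bracket is nonnegative by convexity, and equals $g_t(\mu)$ when $g_t(\lambda)=0$. On the left, $f(\mu)$ and $f(\lambda)$ have the same mean, so the expectation is at most $K$ by \eqref{eq:parts}. Thus $\sum_{t\in R}b_t\,\E_Sg_t\le K$. Together with \eqref{eq:mass}, this gives $\sum_{t\in R}b_t(\E_Sg_t-Kc_t/m)\le0$, and the $b_t$ are not all zero.
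\end{proof}

The policy sets $T=C/2+4K\ln(2N+1)+5$, starts from $S=\varnothing$, and repeats two steps.
\begin{enumerate}
\item Compute $M(S)$. If $C-M(S)\le T$ or $c(S)\ge T-2$, finish by Lemma~\ref{lem:finish}.
\item Otherwise $m=c(R)-M(S)>T-c(S)>2$. Buy any key $t\in R$ with $\E_Sg_t\le Kc_t/m+1/N$.
\end{enumerate}
Lemma~\ref{lem:safe} supplies the key in step~2. The allowance $1/N$ lets the expectations be estimated.

\begin{proof}[Proof of Theorem~\ref{th:half}]
By Lemma~\ref{lem:finish}, the policy is valid, and it suffices to prove $C-M(S)\le T$ for the set $S$ at which step~1 stops. The only case to check is $T<C\le N$ and $c(S)\ge T-2$. The last purchase cost at most one, so $c(S)<T-1$.

For $0\le g\le1$ we have $e^{2g}\le1+7g$. By \eqref{eq:change}, buying $t$ at an intermediate set $S'$ therefore gives
\[
 \ln\frac{Z(S'\cup\{t\})}{Z(S')}\le-c_t+\ln\E_{S'}e^{2g_t}\le-c_t+\frac{7Kc_t}{T-c(S')}+\frac7N .
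\]
The terms $c_t/(T-c(S'))$ form a lower Riemann sum for $\int_0^{c(S)}du/(T-u)\le\ln T\le\ln N$. Also $Z(\varnothing)\le\int e^{-\|\lambda\|_1/2}d\lambda=2^K$. Summing over the purchases,
\begin{equation}\label{eq:upperZ}
 \ln Z(S)\le K\ln2-c(S)+7K\ln N+7 .
\end{equation}

For a lower bound, let $\lambda^*$ minimize $f_S$. The $g_t$ are nonincreasing, so $f_S(\lambda^*+\mu)\le M(S)+\mu\cdot s$ for all $\mu\ge0$. Integrating over $\mu$ gives
\[
 Z(S)\ge e^{-M(S)}\prod_j s_j^{-1}\ge e^{-M(S)}(N+\tfrac12)^{-K}.
\]
Comparing with \eqref{eq:upperZ},
\[
 M(S)\ge c(S)-8K\ln(2N+1)-7\ge T-8K\ln(2N+1)-9>C-T,
\]
where the last step is the definition of $T$. The total price is at most $T+K$. Appendix~\ref{app:impl} gives the polynomial-time implementation.
\end{proof}

With unit prices, the additive term can also be made independent of the batch size. Suppose no item receives more than $q\ge2$ distinct answers. Pair items as in the worked example, and apply the theorem to the at most $q^K$ leftovers. The inequalities \eqref{eq:test} for the two parts add, so $N/2+O(K^2\log q)$ keys suffice. A term linear in $K$ cannot be avoided, as the following adaptation of an example of Suksompong \cite{agreeable} shows.

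\begin{proposition}[Half is necessary]\label{prop:lower}
For $N\ge K-1$ and $h=0$, some binary menu and key vector have $k^*(y)\ge\lfloor(N+K-1)/2\rfloor$.
\end{proposition}
\begin{proof}
Split the items into $K-2$ singleton blocks and one block of size $N-K+2$. Procedure~0 always answers A. Procedure $j\ge1$ answers B on block $j$ and A elsewhere. All keys are A. Coordinate~0 of \eqref{eq:test} forces the release to be A everywhere. Coordinate $j$ then requires buying at least half of block $j$. The total is at least $K-2+\lceil(N-K+2)/2\rceil=\lfloor(N+K-1)/2\rfloor$.
\end{proof}

\section{Searching compared with proving}\label{sec:menu}
A particular menu may need far fewer than half of the keys, especially with a positive tolerance. A team setting its budget sees the menu but not the keys, so it must allow at least $\max_yk^*(y)$. How much must it add for having to search? When one procedure is released throughout, the two opposite reviewers of the introduction force it almost to double the budget \cite{source}. For our releases the surcharge is of lower order. Define
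\[
 V=\sup_{\lambda\ge0}\Big[\sum_{t=1}^N\min\{\varphi_t(\lambda),1-\varphi_t(\lambda)\}-h\|\lambda\|_1\Big].
\]
This number depends only on the visible answers and the tolerance, and lies between $0$ and $N/2$.

\begin{theorem}[The budget for a given menu]\label{th:menu}
For every menu and tolerance, with unit prices,
\[
 V\le\max_yk^*(y)\le V+K .
\]
A valid randomized polynomial-time policy buys at most $V+8K\sqrt N$ keys in expectation on every key vector.
\end{theorem}

The policy visits the items once, in random order. It buys a key when the current dissent is at least one half, and otherwise assigns the most popular answer. The weights rise for procedures that threaten to overtake the release, and a few final purchases repair any remaining deficit. Appendix~\ref{app:menu} contains the proof. For two opposite binary reviewers, $V=[N/2-h]_+$, so each unit of tolerance saves one key.

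\section{Two restrictions that cost keys}\label{sec:restrict}
The policy of Theorem~\ref{th:half} mixes procedures across unverified items and buys keys one at a time. A team may prefer to name a single reviewer as responsible for everything unverified, or to order all its keys at once. The first preference changes the leading term, and the second changes the additive term. Both results take unit prices and $h=0$.

\begin{proposition}[One procedure needs two thirds]\label{prop:single}
Suppose the release must agree with a single procedure throughout $R$. Then $2N/3+\binom K2$ keys suffice on every menu. For two opposite binary reviewers, every valid policy buys at least $(2N-\sqrt N)/3$ keys in expectation on some key vector.
\end{proposition}
\begin{proof}
Let $D_{ij}$ be the set of items on which procedures $i$ and $j$ differ. Minimize $\sum_tw_t$ over $w\in[0,1]^N$, subject to $\sum_{t\in D_{ij}}w_t\ge\frac23|D_{ij}|$ for all pairs. The optimum is at most $2N/3$, and an optimal vertex has at most $\binom K2$ fractional coordinates. Buy its support $S$. Let $e_j$ count the errors of procedure $j$ on $S$, and follow a procedure $i$ with the fewest. On each item of $D_{ij}$ at least one of the two is wrong, so
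\[
 |D_{ij}\cap R|\le\tfrac12|D_{ij}\cap S|\le\tfrac12(e_i+e_j)\le e_j .
\]
This is \eqref{eq:test}.

For the lower bound, draw the keys independently and uniformly. Suppose the policy stops after $k$ keys, with a difference $X$ between the two reviewers' scores on them. Test \eqref{eq:test} requires $N-k\le(k+|X|)/2$. The difference is a simple random walk stopped by time $N$, so $\E X^2=\E k\le N$. Hence $3\E k\ge2N-\sqrt N$, and some key vector is at least as costly as this average.
\end{proof}

\begin{theorem}[Ordering keys in advance]\label{th:fixed}
For every $\ell\ge1$ there is a binary menu with $N=2^\ell$ and $K=4\ell+2$ such that any fixed set $S$ that admits a certificate for every key vector satisfies
\[
 |S|\ge\frac N2+\frac{\sqrt{N/3}}{4(2\ell+1)(4\ell+1)} .
\]
\end{theorem}
\begin{proof}
Index the items by the field $\mathbb F_{2^\ell}$. Let $x_t\in\{0,1\}^{4\ell}$ consist of the $2\ell$ bits of $(t,t^3)$ in a fixed basis, followed by their complements. Each $x_t$ has exactly $2\ell$ ones. The menu has one procedure for each coordinate of $x_t$, and two constant procedures answering 0 and~1.

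Put $\chi_t=1$ on $S$ and $\chi_t=-1$ on $R$, and let $D=\sum_t\chi_t=2|S|-N$. For any $\lambda\ge0$, choose keys with $\lambda\cdot v_t(y_t)=\varphi_t(\lambda)$. Weighting \eqref{eq:test} by $\lambda$ gives
\begin{equation}\label{eq:balance}
 \sum_t\chi_t\varphi_t(\lambda)\ge0 .
\end{equation}

Let $L=4\ell+1$. For $\alpha\in\{0,1\}^{4\ell}$ and an integer $b$ with $-1\le b\le2\ell+1$, give the coordinate procedures the weights $\alpha$, the constant~1 weight $L-b$, and the constant~0 weight $L+b-\|\alpha\|_1$. These weights are nonnegative. With $\sigma_t=\alpha\cdot x_t$, the two answers on item $t$ carry weights $L\pm(\sigma_t-b)$. Thus \eqref{eq:balance} reads
\[
 H_b(\alpha):=\sum_t\chi_t\big(L-|\sigma_t-b|\big)\ge0 .
\]
Draw $\alpha$ uniformly. All the $\sigma_t$ have the same binomial law, so $\E H_b$ is $D$ times a number in $(0,L]$. Therefore $D\ge0$ and $\E|H_b|\le LD$. Second differences isolate the values of $\sigma_t$:
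\[
 2H_b-H_{b-1}-H_{b+1}=2\sum_t\chi_t\one\{\sigma_t=b\}\qquad(0\le b\le2\ell).
\]
Taking the alternating sum over $b$, we find that $P(\alpha)=\sum_t\chi_t(-1)^{\alpha\cdot x_t}$ satisfies
\begin{equation}\label{eq:parity}
 \E|P|\le2(2\ell+1)LD .
\end{equation}

The $x_t$ are distinct, so $\E P^2=N$. A quadruple contributes to $\E P^4$ only if $t_1+t_2=t_3+t_4$ and $t_1^3+t_2^3=t_3^3+t_4^3$. If the common sum $\gamma$ in the first equation is zero, then $t_1=t_2$ and $t_3=t_4$. Otherwise the identity $t_1^3+t_2^3=\gamma(\gamma^2+t_1t_2)$ gives $t_1t_2=t_3t_4$, so $\{t_1,t_2\}=\{t_3,t_4\}$. Hence $\E P^4\le3N^2$. H\"older's inequality now gives $\E|P|\ge(\E P^2)^{3/2}(\E P^4)^{-1/2}\ge\sqrt{N/3}$. Combine this with \eqref{eq:parity} and $|S|=(N+D)/2$.
\end{proof}

Drawing $S$ at random does not help, since every set in the support of a valid policy must work for every key vector. On the same menus, Theorem~\ref{th:half} needs only $N/2+O(\log^2N)$ keys. Adaptivity thus reduces the excess over one half from exponential in $K$ to quadratic.

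\section{Related work}
Our question comes from fixed-batch model selection. The answer draws on work on dividing items, combining classifiers and online optimization.

\paragraph{Certificates on a fixed batch.}
The model and the comparison of search with hindsight are those of Bui and Mai \cite{source}, who set aside item-by-item routing as a separate decision. Kuboyama \cite{kuboyama} proves a related separation for selective prediction, in which a certificate needs half of the labels and search needs nearly all. He also rounds a vertex of a linear program at an additive cost of $K-1$, the device we use in Lemma~\ref{lem:finish}. Sui and Tang \cite{sui} use a hindsight benchmark for exact top-$k$ selection. These audits return candidates. Zhang, Wang and Tian \cite{alive} do retain reviewed labels, and decide with controlled risk whether to apply the rest of a proposed batch of corrections. Our guarantee holds for every completion, against $K$ procedures at once.

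\paragraph{Halves of several sets.}
The closest combinatorial result is Suksompong's theorem that $K$ agents with monotone preferences over $N$ items have a common set of at most $\lceil(N+K-1)/2\rceil$ items that each likes as much as its complement \cite{agreeable}. Let agent $j$ count the errors of procedure $j$, and release the true keys everywhere. This gives $k^*(y)\le\lceil(N+K-1)/2\rceil$, but it uses every key, both to choose the set and to write the release. Theorem~\ref{th:half} nearly attains that bound without seeing the other half.

\paragraph{Combining candidates.}
Balsubramani and Freund \cite{bf} compute minimax predictions on a fixed pool from given error bounds for an ensemble, and show that a combination can beat every member. They do not choose which labels to buy. The contrast between one half and two thirds parallels the factors two and three for improper and proper density estimation \cite{bkm}.

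\paragraph{Tools.}
Integrating exponential weights over a continuum, at a cost of dimension times a logarithm, is familiar from universal portfolios \cite{cover}. The bound $\E f\le\min f+K$ is standard in simulated annealing \cite{kv}. Buying labels on which a random committee disagrees is the idea of query by committee \cite{qbc}. The step particular to our problem is Lemma~\ref{lem:safe}. The policy of Theorem~\ref{th:menu} follows the random-order primal--dual method of Agrawal and Devanur \cite{ad}, with the change that the effect of a purchase is hidden until it has been made. The fourth-moment property of the points $(t,t^3)$ is classical in coding theory.

\section{Scope and implications}
A certificate here vouches for the released batch. It need not identify the best procedure, so a team hiring a reviewer for future work still faces the selection problem of \cite{source}. It also says nothing about absolute accuracy on the unverified items. We assume that keys are correct and that all reviews are on file. The MMLU bound in Section~\ref{sec:setting} is a calculation from published counts, and we ran no experiments.

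Theorem~\ref{th:menu} compares worst cases over keys. It cannot hold for each key vector separately. Take the menu of Proposition~\ref{prop:lower} with $N=K-1$, and change one uniformly chosen key to B. That key alone is a certificate, but a valid policy cannot stop before finding it, which takes $(N+1)/2$ purchases on average.

We have not determined the additive term exactly. It lies between about $K/2$ and $O(K\log N)$, and whether $N/2+O(K)$ keys always suffice remains open.

\section{Conclusion}
A key is evidence about the reviewers, and it is also a correct answer that the team can publish. Using it in both ways reduces the worst-case audit from nearly the whole batch to half of it, up to a term nearly linear in the size of the menu. On each menu, the budget needed to find a certificate then exceeds the worst-case budget needed to exhibit one by only $O(K\sqrt N)$ keys.

\appendix
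\section{Proof of Theorem~\ref{th:menu}}\label{app:menu}
We first identify the hindsight cost by duality, and then compare the policy with the same dual expression. Write $\psi_t=\min\{\varphi_t,1-\varphi_t\}$. If $h\ge N$, no key is needed and $V=0$, so assume $h<N$.

\paragraph{The hindsight cost.}
Fix $\lambda\ge0$ and choose keys with $\lambda\cdot v_t(y_t)=\varphi_t(\lambda)$. By \eqref{eq:test}, any certificate has $\sum_R\varphi_t\le h\|\lambda\|_1+\sum_S\varphi_t$. Hence
\[
 |S|\ge\sum_{t\in S}(1-\varphi_t)+\sum_{t\in R}\varphi_t-h\|\lambda\|_1\ge\sum_t\psi_t-h\|\lambda\|_1,
\]
which proves $V\le\max_yk^*(y)$.

Conversely, fix any $y$. Minimize $\sum_tw_t$ over $w,\xi\ge0$, subject to $w_t+\sum_a\xi_{ta}=1$ for every $t$ and $\sum_{t,a}\xi_{ta}v_t(a)\le h\one+\sum_tw_tv_t(y_t)$. By duality the optimum is
\[
 \max_{\lambda\ge0}\Big[\sum_t\min\{\varphi_t(\lambda),1-\lambda\cdot v_t(y_t)\}-h\|\lambda\|_1\Big]\le V .
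\]
As in Lemma~\ref{lem:finish}, an optimal vertex has at most $K$ fractional items. Buying them outright preserves feasibility, so $k^*(y)\le V+K$.

\paragraph{The policy.}
Visit the items in a uniformly random order $t_1,\ldots,t_N$, starting from $\lambda^1=0$. At step $r$, write $t=t_r$. If $\varphi_t(\lambda^r)\ge1/2$, buy the key and put $u^r=-v_t(y_t)-(h/N)\one$. Otherwise assign an answer $z_t$ attaining $\varphi_t(\lambda^r)$, and put $u^r=v_t(z_t)-(h/N)\one$. In both cases
\begin{equation}\label{eq:step}
 \one\{\text{key $t$ is bought}\}+\lambda^r\cdot u^r\le\psi_t(\lambda^r)-\frac hN\|\lambda^r\|_1 .
\end{equation}
Let $\lambda^{r+1}$ be the projection of $\lambda^r+\eta u^r$ onto $B=[0,1]^K$, where $\eta=1/(2\sqrt N)$.

After the pass, coordinate $j$ of \eqref{eq:test} is violated by the integer $[\sum_ru^r_j]_+$. While some coordinate $j$ is violated, there is an unbought item with $z_t\ne x_{tj}$. Buy its key. This lowers that violation by at least one and raises no other. The policy is therefore valid, and the number of repairs is at most
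\[
 \sum_j\Big[\sum_ru^r_j\Big]_+=\max_{\lambda\in B}\sum_r\lambda\cdot u^r\le\sum_r\lambda^r\cdot u^r+2K\sqrt N .
\]
The inequality is the usual bound for projected gradient steps \cite{zinkevich}. It follows by summing $2\eta(\lambda-\lambda^r)\cdot u^r\le\|\lambda^r-\lambda\|_2^2-\|\lambda^{r+1}-\lambda\|_2^2+\eta^2\|u^r\|_2^2$, with $\|\lambda\|_2^2\le K$ and $\|u^r\|_2^2\le4K$. So the total number of keys is at most $2K\sqrt N$ plus the sum of the right sides of \eqref{eq:step}.

\paragraph{The random order.}
Given the first $r-1$ steps, $\lambda^r$ is fixed and $t_r$ is uniform on the set $Q$ of the $n=N-r+1$ unvisited items. Unconditionally, $Q$ is a uniform subset of size $n$. The right side of \eqref{eq:step} therefore has expectation at most $V/N+\Delta_n$, where
\[
 \Delta_n=\E\sup_{\lambda\in B}\Big[\frac1n\sum_{t\in Q}\psi_t(\lambda)-\frac1N\sum_{t=1}^N\psi_t(\lambda)\Big].
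\]
We use two published inequalities. First, the expectation of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement \cite[Theorem~4]{hoeffding}; this also holds for vector-valued sums \cite{gn}. Symmetrization then gives $\Delta_n\le\frac2n\E\sup_{\lambda\in B}\sum_{i=1}^n\epsilon_i\psi_{\tau_i}(\lambda)$, for independent uniform items $\tau_i$ and independent uniform signs $\epsilon_i$.

Second, Maurer's contraction inequality \cite{maurer} states that if $|\psi_t(\lambda)-\psi_t(\mu)|\le\|A_t(\lambda)-A_t(\mu)\|_2$ for vector-valued maps $A_t$, then
\[
 \E\sup_\lambda\sum_i\epsilon_i\psi_{\tau_i}(\lambda)\le\sqrt2\,\E\sup_\lambda\sum_{i,k}\epsilon_{ik}A_{\tau_i}(\lambda)_k ,
\]
again with independent signs. The dissent is the total weight minus the largest weight on one answer, and $\psi_t$ is a 1-Lipschitz function of the dissent. We may thus take $A_t(\lambda)$ to be $\sqrt2$ times the vector listing the total weight and the weight on each answer. Each $\lambda_j$ occurs in exactly two of its coordinates. The last sum is then $\sqrt2\sum_j\lambda_jX_j$, where each $X_j$ is a sum of $2n$ independent signs. Since $\E[X_j]_+\le\sqrt{2n}/2$, its expected supremum over $B$ is at most $K\sqrt n$. Hence $\Delta_n\le2\sqrt2K/\sqrt n$, and the expected number of keys is at most
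\[
 V+2K\sqrt N+\sum_{n=1}^N\frac{2\sqrt2K}{\sqrt n}\le V+8K\sqrt N.\tag*{$\square$}
\]

\section{Implementation details}\label{app:impl}
Step~1 of the policy in Section~\ref{sec:half} solves a linear program; we take the prices to be rational. For step~2 it suffices to estimate every $\E_Sg_t$ within $1/(2N)$, and to buy the key that minimizes the estimate of $\E_Sg_t-Kc_t/m$.

We use the following form of log-concave sampling \cite{lv}. Suppose a log-concave density on $\R^K$ can be evaluated up to normalization, is within a constant factor of its maximum on a known ball of radius $r$, and has mean distance at most $\Lambda$ from that ball's centre. Then it can be sampled within total variation $\varepsilon$ in time polynomial in $K$, $\Lambda/r$ and $1/\varepsilon$.

These conditions hold for $\rho_S$. The linear program supplies a minimizer $\lambda^*$, and $f_S\le M(S)+1$ on the cube $\lambda^*+[0,1/(K(N+1))]^K$. From $\|\lambda\|_1\le2f_S(\lambda)$ and $\E_Sf_S\le M(S)+K$, we get $\|\lambda^*\|_1\le2N$ and $\E_S\|\lambda\|_1\le2(N+K)$.

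Take $\varepsilon=1/(4N)$. Since $0\le g_t\le1$, Hoeffding's inequality shows that $O(N^2\log(2N/\delta))$ independent samples per purchase make all estimates in the run accurate with probability at least $1-\delta$. A failed estimate can only affect the price, because every run ends with Lemma~\ref{lem:finish}.

\end{document}
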